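# A Short Proof that Conditional Expectation Characterizes Bregman Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Banerjee, Guo and Wang proved that the conditional expectation $E[X|\mathcal G]$ is the unique best predictor of $X$ under every Bregman loss function (BLF), and that a sufficiently smooth loss with this property must be a BLF. We give a short, self-contained proof of their characterization. The converse, which is the difficult half, comes from adding two instances of the optimality inequality and evaluating a telescoping sum. The argument is the same in every dimension and assumes no derivatives of the loss. It needs only continuity in the prediction, and optimality of the mean for random variables with at most three values. In dimension two or more, three cannot be lowered to two.

## 1 Introduction

Suppose that a random vector $X$ on a probability space $(\Omega,\mathcal F,P)$ has to be predicted from the information in a sub-$\sigma$-algebra $\mathcal G$. Once a loss function $F$ is chosen, the task is to minimize $E[F(X,Y)]$ over $\mathcal G$-measurable $Y$. For squared error the solution is $E[X|\mathcal G]$. Banerjee, Guo and Wang [2] determined the losses that share this solution: under smoothness assumptions, they are exactly the Bregman loss functions [3].

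It is easy to show that a BLF has this property. The converse takes more work. In [2], the first-order condition in $y$ is turned into a system of differential equations. In dimension $d\ge2$ this system is solved by checking compatibility conditions and applying the Poincaré lemma twice. A mollification argument then removes the assumption that $F$ is differentiable in $y$. Since the hypothesis is just a family of linear inequalities among values of $F$, one may ask: *can the Bregman form be read off from these inequalities directly?*

The characterization also belongs to the theory of scoring rules, where it goes back to Savage [13] and to Osband and Reichelstein [11]. The usual route there, Osband's principle, again differentiates the expected loss and integrates the resulting equations; see [6, 8] and the recent account in [10, Section 2]. The closest work to ours is that of Abernethy and Frongillo [1], who treated general linear statistics under a differentiability assumption, and of Frongillo and Kash [7], who removed that assumption using convex functions and their subgradients on spaces of distributions. It is therefore already known that smoothness can be dispensed with. Our contribution is the proof.

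In this paper we answer the question affirmatively. First, we prove the optimality of the conditional expectation by the standard computation. Second, we prove the converse by showing that the Jensen gap $E[F(X,y)]-F(EX,y)$ of a two-valued $X$ does not depend on $y$. This takes a single inequality, (4) below, and the Bregman form follows at once. The proof of the converse uses no differential equation, no smoothing and no theorem of convex analysis.

Several ingredients are borrowed. The comparison of distributions with equal means underlies [1, 7]. (Their methods are described here from recollection, and we have not made a line-by-line comparison.) Adding two optimality inequalities and accumulating them along a segment is the device behind revenue equivalence in auction theory [9]. The passage from an affine remainder to the Bregman form also occurs in Chodrow [5], where an identity for the Jensen gap is the hypothesis. What we add is a choice of two families of three-point distributions that reduces the converse to a finite sum.

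## 2 Bregman Loss Functions

**Definition 1 (Bregman Loss Functions)** *The BLF generated by a strictly convex, differentiable $\phi:\mathbb R^d\to\mathbb R$ is*
$$D_\phi(x,y)=\phi(x)-\phi(y)-\langle x-y,\nabla\phi(y)\rangle .$$

**Example 1:** The generator $\|x\|^2$ gives the squared error $\|x-y\|^2$.

The following standard facts are used in Section 3. The proof of the converse does not need them.

**Lemma 1** *We have $D_\phi(x,x)=0$, and $D_\phi(x,y)>0$ for $x\ne y$. Moreover, for all $x,y,z$,*
$$D_\phi(x,z)=D_\phi(x,y)+D_\phi(y,z)+\langle x-y,\nabla\phi(y)-\nabla\phi(z)\rangle. \tag{1}$$

*Proof:* For $x\neq y$, the quotient $[\phi(y+t(x-y))-\phi(y)]/t$ is strictly increasing on $(0,1]$. Its value at $1$ minus its limit at $0$ is $D_\phi(x,y)$, which is therefore positive. The two identities follow by expanding the definition. ∎

**Remark 1** The gradient of a differentiable convex function on $\mathbb R^d$ is continuous [12, Theorem 25.5]. Hence every BLF is continuous.

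## 3 The optimal predictor under a BLF

This section proves the direct half of the characterization and its companion on nearly optimal predictors. These are Theorems 1 and 2 of [2], and identity (2) is taken from there.

**Theorem 1 (Optimality Property)** *Let $D_\phi$ be a BLF, let $X$ be an $\mathbb R^d$-valued random variable with $X$ and $\phi(X)$ integrable, and let $\mathcal G\subset\mathcal F$ be a sub-$\sigma$-algebra. Then $Y^*=E[X|\mathcal G]$ is the almost surely unique minimizer of $E[D_\phi(X,Y)]$ over $\mathcal G$-measurable $Y$.*

*Proof:* Given $Y$, put $W=\nabla\phi(Y^*)-\nabla\phi(Y)$. Apply (1) to $(X,Y^*,Y)$ and integrate over the event $\{\|W\|\le n\}\in\mathcal G$. The term $\langle X-Y^*,W\rangle$ integrates to zero there. The other terms are non-negative, so monotone convergence gives
$$E[D_\phi(X,Y)]=E[D_\phi(X,Y^*)]+E[D_\phi(Y^*,Y)] \tag{2}$$
in $[0,\infty]$. The left side is finite for $Y=0$, so $E[D_\phi(X,Y^*)]<\infty$. By Lemma 1, the last term of (2) is positive unless $Y=Y^*$ almost surely. ∎

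**Theorem 2 (Convergence in Probability)** *Under the same assumptions, if the $Y_n$ are $\mathcal G$-measurable and $E[D_\phi(X,Y_n)]\to E[D_\phi(X,Y^*)]$, then $Y_n\to Y^*$ in probability.*

*Proof:* Suppose $\|z-x\|>\delta>0$, and let $y$ be the point of the segment $[x,z]$ at distance $\delta$ from $x$. Then $x-y=c(y-z)$ with $c>0$, so the last term of (1) equals $c[D_\phi(y,z)+D_\phi(z,y)]\ge0$. Consequently,
$$D_\phi(x,z)\ge\min_{\|w-x\|=\delta}D_\phi(x,w)>0 .$$
Thus, for fixed $x$, $D_\phi(x,z_n)\to0$ forces $z_n\to x$.

By (2), $D_\phi(Y^*,Y_n)\to0$ in $\mathbb L^1$. Every subsequence therefore has a further subsequence along which $D_\phi(Y^*,Y_n)\to0$, and hence $Y_n\to Y^*$, almost surely. This is equivalent to convergence in probability. ∎

## 4 Exhaustiveness of BLFs

We now prove the converse, for all dimensions together. As in [2], we normalize the loss by $F(x,x)=0$.

**Theorem 3 ($d\ge1$)** *Let $F:\mathbb R^d\times\mathbb R^d\to\mathbb R$ satisfy $F(x,x)=0$, and let $F(x,\cdot)$ be continuous for each $x$. Suppose that, for every random variable $X$ with at most three values, $EX$ is the unique minimizer of $y\mapsto E[F(X,y)]$ on $\mathbb R^d$. Then $\phi=F(\cdot,0)$ is strictly convex and differentiable, and $F=D_\phi$.*

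This contains Theorems 3 and 4 of [2]. Their optimality hypothesis gives ours on taking $\mathcal G=\{\emptyset,\Omega\}$, the choice also made in their proofs. They assume in addition that $F$ is non-negative and jointly continuous, with continuous derivatives $F_x$ when $d=1$ and $F_{x_ix_j}$ when $d\ge2$.

The work is done by the following lemma, which needs neither continuity nor uniqueness.

**Lemma 2** *Let $F:\mathbb R^d\times\mathbb R^d\to\mathbb R$ be any function such that $EX$ minimizes $y\mapsto E[F(X,y)]$ whenever $X$ has at most three values. Let $u,v\in\mathbb R^d$ and $m=pu+qv$, where $p,q\ge0$ and $p+q=1$. Then*
$$J(y)=pF(u,y)+qF(v,y)-F(m,y)$$
*does not depend on $y$.*

*Proof:* (of Lemma 2) Fix $b\in\mathbb R^d$ and put $h(y)=F(u,y)-F(b,y)$. For $t\in[0,1]$, the distributions
$$\mu_t=\tfrac12\big[p\delta_u+q\delta_v+(1-t)\delta_u+t\delta_b\big],\qquad 
\nu_t=\tfrac12\big[\delta_m+(1-t)\delta_u+t\delta_b\big]$$
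have at most three atoms each, and they have the same mean $y_t=\tfrac12[m+(1-t)u+tb]$. For $s,t\in[0,1]$ and every $y$,
$$2E_{\mu_t}[F(X,y)]-2E_{\nu_s}[F(X,y)]=J(y)-(t-s)h(y). \tag{3}$$
The first expectation is smallest at $y=y_t$, and the second is smallest at $y=y_s$. So (3) is no larger at $y_t$ than at $y_s$, that is,
$$J(y_t)-J(y_s)\le(t-s)\,[h(y_t)-h(y_s)]. \tag{4}$$
The right side is unchanged when $s$ and $t$ are swapped, so it also bounds $|J(y_t)-J(y_s)|$. Take $s=(k-1)/n$ and $t=k/n$, and sum over $k=1,\dots,n$. The right sides telescope, giving
$$|J(y_1)-J(y_0)|\le\frac{h(y_1)-h(y_0)}{n}.$$
Since $n$ is arbitrary, $J(y_1)=J(y_0)$. The point $y_0=(m+u)/2$ does not depend on $b$, while $y_1=(m+b)/2$ ranges over all of $\mathbb R^d$. Hence $J$ is constant. ∎

*Proof:* (of Theorem 3) Applying the hypothesis to the constant $X=x$ shows that $F(x,y)>0$ for $y\ne x$. We obtain in turn the form of $F$, the differentiability of $\phi$, and its strict convexity.

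**Step 1:** Fix $y$ and let $A_y(x)=\phi(x)-F(x,y)$. The equality $J(0)=J(y)$ from Lemma 2 reads
$$A_y(pu+qv)=pA_y(u)+qA_y(v).$$
This holds for all $u,v$ and all $p=1-q\in[0,1]$, so $A_y$ is affine. Call its slope $g(y)\in\mathbb R^d$. Since $A_y(y)=\phi(y)$, we get
$$F(x,y)=\phi(x)-\phi(y)-\langle x-y,g(y)\rangle. \tag{5}$$

**Step 2:** Each coordinate $g_i(y)=A_y(e_i)-A_y(0)$ is continuous in $y$, because $F(e_i,\cdot)$ and $F(0,\cdot)$ are. Hence, by (5),
$$0\le F(x,y)\le F(x,y)+F(y,x)=\langle x-y,g(x)-g(y)\rangle=o(\|x-y\|)\quad\text{as }x\to y.$$
Together with (5), this says that $\phi$ is differentiable at $y$ with $\nabla\phi(y)=g(y)$.

**Step 3:** Let $u\ne v$ and $0<p<1$, so that $m=pu+qv$ differs from $u$ and $v$. The equality $J(0)=J(m)$ reads
$$p\phi(u)+q\phi(v)-\phi(m)=pF(u,m)+qF(v,m)>0 .$$
Thus $\phi$ is strictly convex, and (5) is the assertion $F=D_\phi$. ∎

**Remark 2** For $d\ge2$, two-valued random variables do not suffice, even when $F$ is continuously differentiable. Take $F(x,y)=\|x-y\|_4^2$, and let $X$ equal $u$ or $v$ with probabilities $p,q>0$. With $\alpha=\|u-y\|_4$ and $\beta=\|v-y\|_4$,
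$$E[F(X,y)]=pq(\alpha+\beta)^2+(p\alpha-q\beta)^2\ge pq\|u-v\|_4^2 .$$
The norm is strictly convex, so equality holds exactly when $y\in[u,v]$ and $p\alpha=q\beta$, that is, when $y=EX$. However, for $u=e_1$, $v=-e_1$ and $p=1/2$ we have $J(0)=1$ and $J(e_2)=\sqrt2-1$. Since $J$ is constant for every BLF, $F$ is not one. Chelidze [4] showed that, among squared norms, optimality of the mean for three-point distributions characterizes inner product spaces.

## 5 Conclusion

Theorems 1 and 3 show that a loss which vanishes on the diagonal and is continuous in the prediction has the conditional expectation as its unique optimal predictor if and only if it is a BLF. Beyond inequality (4), the converse uses only the definitions of affine, differentiable and strictly convex functions.

The proof of the converse also applies on a non-empty open convex set $U\subset\mathbb R^d$, as is needed for the Kullback–Leibler and Itakura–Saito losses. In Lemma 2, take $b\in U$ and give the common part $(1-t)\delta_u+t\delta_b$ of the two distributions the weight $1-\varepsilon$, and the other part the weight $\varepsilon$. This multiplies the right side of (4) by $(1-\varepsilon)/\varepsilon$, and the same sum shows that $J$ is constant on $\varepsilon m+(1-\varepsilon)U$. Any two points of $U$ lie in this set once $\varepsilon$ is small, so $J$ is constant on $U$. After translating and rescaling so that $0,e_1,\dots,e_d\in U$, Steps 1–3 are unchanged.

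Finally, [2] asks whether its stronger smoothness assumption for $d\ge2$ can be weakened. It can, as [7] already shows, and Remark 2 explains why the difficulty arose. The proof in [2] tests the loss only on two-valued random variables, and no such proof can cover all continuously differentiable losses when $d\ge2$. With a third value, the distinction between dimensions disappears.
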